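# How Large Must a Majority Be? Sharp Limits on the Inductive Biases of Demographic Parity-based Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair learning algorithms commonly approach demographic parity (DP) by bounding a dependence measure between the prediction and the sensitive attribute. Lei, Gohari and Farnia (2024) showed that under exact DP, a group holding more than half of the population loses no accuracy. They also bounded the effect of relaxing DP, and asked how different dependence measures compare. In this work, we determine how far this bias toward the majority extends. Among all $f$-information measures, total variation is the only one that spares every majority at every tolerance. Under the $\chi^\alpha$-information with $\alpha>1$, a majority is always spared if and only if its mass is at least $\alpha/2$. Under mutual information, $\chi^2$-information and maximal correlation, no majority is large enough, and the majority can bear the entire cost of fairness. For the first two of these measures, we find the worst-case error of the majority in closed form, for any numbers of groups and labels. For all three, we obtain the optimal order of the bounds of Lei et al., with matching examples.

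## 1 Introduction

A fairness constraint lowers the accuracy of a classifier, and the loss need not be shared evenly among demographic groups. Knowing which group bears it is therefore part of understanding a fair learning algorithm.

A common way to pursue *demographic parity (DP)* is to minimize the error subject to $\rho(\widehat Y,S)\le\epsilon$, where $\rho$ measures the dependence of the prediction $\widehat Y$ on the sensitive attribute $S$. Lei, Gohari and Farnia [1] identified an inductive bias of this approach. Suppose that labels are deterministic and one group has mass $\frac12+\delta$. At $\epsilon=0$, the optimal classifier imposes that group's label distribution on every group, so the majority suffers no error. For $\epsilon>0$, they showed that the prediction distributions stay within average distance $O(\sqrt\epsilon/\delta)$ of the majority's label distribution, under mutual information and related measures. They gave no lower bounds, and left the comparison of dependence measures open.

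In this work, we show that once DP is relaxed, the mass that a group needs in order to be spared depends on the dependence measure. The table gives the exact condition under which the majority has zero error in every instance and at every tolerance.

| Dependence measure | Condition on the majority's mass $\pi$ |
|---|---|
| Total variation | $\pi>1/2$ |
| $\chi^\alpha$-information, $1<\alpha<2$ | $\pi\ge\alpha/2$ |
| Rényi information of order $1<\alpha<2$ | $\pi\ge1-(1-\alpha/2)^{1/(\alpha-1)}$ |
| Mutual information, $\chi^2$-information, maximal correlation | no $\pi<1$ suffices |

Our main contributions are:

- Finding these thresholds, and proving that total variation is the only $f$-information with threshold $\frac12$,
- Computing the exact worst-case error of the majority under mutual information and $\chi^2$-information, with examples in which the minority suffers no error,
- Sharpening the bounds in [1, Theorem 2] and proving matching lower bounds.

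## 2 Related Works

**Inductive Biases of Fair Learning.** The closest work is [1], whose setting we adopt. Its proofs compare the optimal classifier with one exactly fair classifier, and use the dependence measure only through a Pinsker-type inequality. Khodadadian et al. [2] observe that mutual information can understate the unfairness to a small group. Nachum and Jiang [3] show that fair predictions need not vary monotonically with the tolerance. Generali Lince et al. [4] contrast Wasserstein and total variation penalties in two-group regression. These works do not determine when a majority is spared or how much it can lose.

**Optimal Fair Classifiers.** Menon and Williamson [5] and Zeng et al. [6] characterize optimal classifiers under linear fairness constraints. Zhao and Gordon [7] and Xian et al. [8] reduce noiseless DP-fair classification to a total variation barycenter problem. Lemma 1 below is a version of their reduction.

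**Optimization under Information Constraints.** Our Lagrangian conditions and tangent-line certificates are standard tools in rational inattention [9, 10]. The two-group example $Y=S$ is the Bernoulli rate-distortion problem [11], whose $f$-information version is studied in [12]. The new step is to prove that this example is extremal for the majority's error among instances with arbitrarily many groups and labels.

## 3 Preliminaries

### 3.1 Fair Supervised Learning

The label $Y$ and the sensitive attribute $S$ take values in finite sets $\mathcal Y$ and $\mathcal S$. Group $s$ has mass $\pi_s>0$, and group $0$ is the majority. We write
$$\pi=\pi_0=\tfrac12+\delta,\qquad \bar\pi=1-\pi,\qquad 0<\delta<\tfrac12 .$$
Let $P_s=P_{Y|S=s}$, $Q_s=P_{\widehat Y|S=s}$ and $\bar Q=P_{\widehat Y}$.

As in [1], the learner may use any randomized function of the features $\mathbf X$ and of $S$. That paper considers two losses: the 0/1 loss when $Y$ is a function of $(\mathbf X,S)$, and in general the total variation loss $\mathrm{TV}(P_{\widehat Y|\mathbf X,S},P_{Y|\mathbf X,S})$.

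**Lemma 1.** *For either loss, minimizing the risk subject to $\rho(\widehat Y,S)\le\epsilon$ is equivalent to*
$$\min_{(Q_s)}\ \sum_s\pi_s\mathrm{TV}(P_s,Q_s)\quad\text{subject to}\quad\rho(\widehat Y,S)\le\epsilon. \tag{1}$$
*At an optimum, the error of group $s$ equals $\mathrm{TV}(P_s,Q_s)$.*

*Proof.* See Appendix A.1.

Our results therefore cover both formulations, without the distributional assumptions of [1, Theorems 3 and 4].

### 3.2 Bias Criteria

Consider all finite alphabets, all instances with majority mass $\frac12+\delta$, all tolerances in $(0,\epsilon]$, and all optimal solutions of (1). Taking suprema over these, define
$$M_\rho(\delta,\epsilon)=\sup\,\mathrm{TV}(Q_0,P_0),\qquad B_\rho(\delta,\epsilon)=\sup\,\sum_s\pi_s\mathrm{TV}(Q_s,P_0).$$
Thus $M_\rho$ is the worst-case error of the majority. The quantity $B_\rho$ is the one bounded in [1, Theorem 2], and a small value means a strong bias toward the majority. We say that $\rho$ **protects** a majority of mass $\frac12+\delta$ if $M_\rho(\delta,\epsilon)=0$ for every $\epsilon>0$.

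### 3.3 Dependence Measures

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=\lim_{t\downarrow0}f(t)$. The *$f$-information* is
$$I_f(\widehat Y;S)=\sum_{s}\sum_{y:\,\bar Q(y)>0}\pi_s\bar Q(y)\,f\!\left(\frac{Q_s(y)}{\bar Q(y)}\right).$$
We assume that $f$ is not affine on any neighborhood of $1$, so that $I_f$ vanishes only under DP. Logarithms are natural. We use the following measures.

- **Vajda's $\chi^\alpha$-information** $V_\alpha$ has $f(t)=|t-1|^\alpha$, $\alpha\ge1$. The total variation measure $\rho_{TV}=\sum_s\pi_s\mathrm{TV}(Q_s,\bar Q)$ equals $V_1/2$. The $\chi^2$-information $V_2$ is called ERMI in [1].
- **The Hellinger information** $H_\alpha$ has $f(t)=(t^\alpha-1)/(\alpha-1)$, $1<\alpha\le2$, and $H_1$ is the mutual information (MI). We have $H_2=V_2$. Bounding $H_\alpha$ is equivalent to bounding the Rényi information $D_\alpha(P_{\widehat Y,S}\|P_{\widehat Y}P_S)$.
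- **The maximal correlation** is given by $\rho_m^2=\sup_\xi \mathrm{Var}(\mathbb E[\xi(\widehat Y)|S])/\mathrm{Var}(\xi(\widehat Y))$, and is symmetric in the two variables.

Let $r=\min\{|\mathcal S|,|\mathcal Y|\}-1$. The normalized joint probability matrix has at most $r$ nontrivial singular values. The largest is $\rho_m$ [13], and their squares sum to $V_2$. Hence
$$\rho_m^2\le V_2\le r\rho_m^2. \tag{2}$$

## 4 Majority Thresholds of DP-based Fair Learning

We begin with the family that connects total variation to ERMI.

**Theorem 1.** *The measure $V_1$ protects every majority. For $\alpha>1$, the measure $V_\alpha$ protects a majority of mass $\pi$ if and only if $\pi\ge\alpha/2$. More precisely, with $\kappa=\alpha\delta/(\alpha-1)$,*
$$M_{V_\alpha}(\delta,\epsilon)\le C\epsilon,\qquad C=\frac{(\pi-\kappa)_+}{\pi\,\kappa^\alpha\,(\pi^{1-\alpha}+\bar\pi^{1-\alpha})},$$
*and $M_{V_\alpha}(\delta,\epsilon)/\epsilon\to C$ as $\epsilon\to0$.*

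*Proof.* See Appendix A.3.

Within this family, the threshold $\frac12$ survives relaxation only for $\alpha=1$. The next theorem shows that no other $f$-information has this threshold.

**Theorem 2.** *An $f$-information protects every majority if and only if it is a positive multiple of $\rho_{TV}$. For every other $f$-information, there is an instance with binary labels and at most three groups whose unique optimum has positive error on the majority and zero error on all other groups.*

*Proof.* See Appendix A.4.

### 4.1 The Exact Worst Case for Mutual Information and ERMI

For the family that connects MI to ERMI, a single instance is the worst case at all tolerances.

**Theorem 3.** *Let $1\le\alpha\le2$.*

1. *The supremum $M_{H_\alpha}(\delta,\epsilon)$ is unchanged if it is restricted to the instance $\mathcal S=\mathcal Y=\{0,1\}$, $Y=S$.*
2. *For $1<\alpha\le2$, the measure $H_\alpha$ protects a majority of mass $\pi$ if and only if $\pi\ge1-(1-\alpha/2)^{1/(\alpha-1)}$.*
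3. *Let $h$ be the binary entropy, and put*
$$\iota(x)=h(\pi)-h(\tfrac12+x)\ \text{ for MI},\qquad \iota(x)=\frac{x^2-\delta^2}{\pi\bar\pi}\ \text{ for ERMI}.$$
*If $x$ is the largest number in $[\delta,\sqrt{\delta/2}]$ with $\iota(x)\le\epsilon$, then*
$$M(\delta,\epsilon)=\frac{(\frac12-x)(x-\delta)}{2\pi x}.$$
*In particular, $\max_\epsilon M(\delta,\epsilon)=(1-\sqrt{2\delta})^2/(4\pi)$ for both measures.*

*Proof.* See Appendix A.5.

With two groups, (2) gives $\rho_m^2=V_2$. So maximal correlation does not protect any majority either. For all three measures, the bias can reverse completely.

**Corollary 1.** *The value in Theorem 3(3) is attained by an instance whose unique optimum has zero error on the minority.*

*Moreover, consider two groups and binary labels with rates $p_s=P_s(1)$ such that $0\le p_0<p_1<1$ and*
$$\pi\sqrt{p_0(1-p_0)}<\bar\pi\sqrt{p_1(1-p_1)}. \tag{3}$$
*Let $\rho$ be MI, ERMI or maximal correlation. For all $\epsilon<\rho(Y,S)$ sufficiently close to $\rho(Y,S)$, the unique optimum of (1) errs only on the majority.*

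*Proof.* See Appendix A.6.

Condition (3) says that the majority pays first whenever its mass times its label standard deviation is smaller than the minority's.

## 5 Tight Bounds on the Inductive Bias

For $\epsilon<1$, [1, Theorem 2] gives $B=O(\sqrt\epsilon/\delta)$ for MI and ERMI, and $B=O(\max\{r\epsilon,\sqrt{r\epsilon}\}/\delta)$ for maximal correlation. The optimal orders are as follows.

**Theorem 4.** *For maximal correlation, restrict the supremum to instances with $\min\{|\mathcal S|,|\mathcal Y|\}\le r+1$, where $r\ge1$ is an integer. Then*
$$B_{\rm MI}\le\sqrt{\frac\epsilon2}+\frac{\epsilon}{8\delta^2},\qquad B_{\rm ERMI}\le\frac{\sqrt\epsilon}2+\frac{\epsilon}{16\delta^2},\qquad B_{\rho_m}\le\frac{\sqrt r\,\epsilon}2+\frac{\epsilon^2}{4\delta^2}.$$
*For $\delta\le\frac14$ and $0<\epsilon<1$, each bound, truncated at $1$, is tight up to a universal constant factor.*

*Proof.* See Appendix A.7.

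For MI and ERMI, the range $\epsilon\ll\delta^2$ in which [1] guarantees a bias therefore cannot be enlarged. Inside this range, the earlier bound has the right order only when $\delta$ is of constant order or $\epsilon$ is of order $\delta^2$. For maximal correlation with fixed $r$, the bias persists over the larger range $\epsilon\ll\delta$.

## 6 Numerical Illustration

Take two groups with positive rates $p_0=0$ and $p_1=\frac12$, and bound ERMI by $\epsilon=\delta/\pi$. This is the instance of Corollary 1 with $x=\sqrt{\delta/2}$. The entries below are evaluated from the closed form.

| Majority mass $\pi$ | 0.51 | 0.55 | 0.60 | 0.70 | 0.80 |
|---|---|---|---|---|---|
| Tolerance $\epsilon$ | 0.020 | 0.091 | 0.167 | 0.286 | 0.375 |
| Majority error | 36.1% | 21.3% | 12.7% | 4.8% | 1.6% |
| Minority error | 0 | 0 | 0 | 0 | 0 |

On the same distributions, a total variation constraint places all of the error on the minority, at every tolerance.

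## 7 Conclusion

Under relaxed DP, the dependence measure helps decide which group pays for fairness. Total variation always spares the majority, and it is the only $f$-information that does. Under MI, ERMI and maximal correlation, a majority of any size can bear the whole cost. Two questions remain open: the exact threshold of an arbitrary $f$-information, and the exact value of $M_{\rho_m}$ when both alphabets have more than two elements.

## Limitations and Broader Impact

Like the theorems of [1], our results concern population-level optima over all randomized rules that observe $S$. They do not cover restricted model classes, surrogate losses, or the 0/1 loss with noisy labels. The lower bounds are worst-case statements, and the error of a large majority is small even in the worst case. They are therefore consistent with the bias observed in [1] on data with an 80% majority.

## Appendix A: Proofs

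### A.1 Proof of Lemma 1

For deterministic labels the two losses agree, so consider the total variation loss. By convexity, the loss of group $s$ is at least $\mathrm{TV}(P_s,Q_s)$.

Conversely, let $K_s$ be the kernel of a maximal coupling from $P_s$ to $Q_s$. Given $(\mathbf x,s)$, draw a label from $P_{Y|\mathbf x,s}$ and pass it through $K_s$. On group $s$ the output has law $Q_s$. Its loss is at most the probability that $K_s$ changes the label, which is $\mathrm{TV}(P_s,Q_s)$. The constraint depends only on $(Q_s)$. ∎

### A.2 Auxiliary Lemmas

Scaling $f$ only rescales $\epsilon$, and adding a multiple of $t-1$ does not change $I_f$. We set $f=+\infty$ on the negative axis and write $f^*$ for its convex conjugate.

For a distribution $W$ on $\mathcal S$ and $z\in\mathbb R^{\mathcal S}$, define
$$F(W)=\sum_s\pi_sf\!\left(\frac{W(s)}{\pi_s}\right),\qquad G(z)=\max_W\{z\cdot W-F(W)\}.$$
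The function $G$ is nondecreasing, and $G(z+c\mathbf 1)=G(z)+c$. A distribution $W$ attains $G(z)$ if and only if, for some $c\in\mathbb R$,
$$z(s)-c\in\partial f\big(W(s)/\pi_s\big)\quad\text{for all }s. \tag{4}$$

Call a label $j$ *used* if $\bar Q(j)>0$. For such a label, put $W_j=P_{S|\widehat Y=j}$ and $w_j=W_j(0)$. Define
$$\Phi(v)=\pi f(v/\pi)+\bar\pi f((1-v)/\bar\pi).$$
This function is convex and nonnegative, with $\Phi(\pi)=0$. By Jensen's inequality,
$$I_f=\sum_j\bar Q(j)F(W_j)\ge\sum_j\bar Q(j)\Phi(w_j),$$
with equality for two groups.

Let $\mathcal A=\{y:Q_0(y)>P_0(y)\}$. If $0<v<\pi$ and $w_y\le v$ for all $y\in\mathcal A$, then
$$\mathrm{TV}(Q_0,P_0)\le Q_0(\mathcal A)\le\frac v\pi\,\bar Q(\mathcal A)\le\frac{v\,\epsilon}{\pi\,\Phi(v)}. \tag{5}$$

**Lemma 2.** *Let $f$ be finite on $[0,\infty)$ and $\epsilon>0$. Suppose that $Q$ is optimal for (1) with $\rho=I_f$, and let $y\in\mathcal A$. There are $R>0$ and vectors $(z_j)_{j\in\mathcal Y}$ such that:*

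1. *$|z_j(s)-z_{j'}(s)|\le R$ for all $j,j',s$.*
2. *For every used label $j$, $G(z_j)=0$ and the maximum is attained at $W_j$.*
3. *The vector $z^+$ obtained from $z_y$ by adding $2R$ to coordinate $0$ satisfies $G(z^+)\le R$.*
4. *$0<w_y\le\frac12$.*

*Proof.* Put $J_j(s)=\pi_sQ_s(j)$, and extend $F$ to nonnegative vectors by positive homogeneity. The extension is convex. Problem (1) maximizes the concave accuracy $\sum_{j,s}\min\{J_j(s),\pi_sP_s(j)\}$ over $J\ge0$, subject to $\sum_jJ_j(s)=\pi_s$ and $\sum_jF(J_j)\le\epsilon$. Uniformly random prediction is a Slater point.

Hence there are multipliers $\lambda\ge0$ and $\mu\in\mathbb R^{\mathcal S}$, and a supergradient $u$ of the accuracy at $J$, such that each $J_j$ maximizes
$$(u_j-\mu)\cdot v-\lambda F(v)\quad\text{over }v\ge0.$$
Here $u_j(s)\in[0,1]$, with $u_j(s)=0$ if $Q_s(j)>P_s(j)$ and $u_j(s)=1$ if $Q_s(j)<P_s(j)$. If $\lambda$ were zero, $Q$ would be optimal without the fairness constraint, forcing $Q=P$. So $\lambda>0$.

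Set $R=1/\lambda$ and $z_j=R(u_j-\mu)$, which gives part 1. By homogeneity each maximum above is zero. Thus $G(z_j)\le0$ for every label, and part 2 holds.

Choose $y'$ with $Q_0(y')<P_0(y')$. Then $z_{y'}(0)=z_y(0)+R$, and $z_{y'}(s)\ge z_y(s)-R$ for all $s$. Therefore $z^+\le z_{y'}+R\mathbf 1$, which gives part 3.

Finally, $R\ge z^+\cdot W_y-F(W_y)=2Rw_y$, and $w_y>0$ because $Q_0(y)>0$. ∎

For the next lemma, let $f$ be strictly convex and differentiable. Write $\ell_v$ for the tangent line of $\Phi$ at $v$. We allow $v\in\{0,1\}$ when $\Phi'$ is finite there. Define
$$T(a,b)=\ell_a(\tfrac12)-\ell_b(\tfrac12)=\int_a^b(v-\tfrac12)\,d\Phi'(v).$$
On the region $a\le\frac12\le b$, the function $T$ is continuous and strictly increasing in each argument. For MI and ERMI, $\Phi''$ is symmetric about $\frac12$, so for $a<b$,
$$T(a,b)\ \text{ has the sign of }\ a+b-1. \tag{6}$$

**Lemma 3.** *Let $Y=S\in\{0,1\}$, and let $0<a<\pi<b$ satisfy $T(a,b)=0$. Put $m=(b-\pi)/(b-a)$. The classifier with $\bar Q(1)=m$, $w_1=a$ and $w_0=b$ is the unique optimum at tolerance $m\Phi(a)+(1-m)\Phi(b)$. Its majority error is $ma/\pi$.*

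*Proof.* Let $k=\Phi'(b)-\Phi'(a)>0$. Since $\ell_b(v)-\ell_a(v)=k(v-\frac12)$, there is an affine function $L$ with
$$\ell_b(v)=L(v)+\tfrac k2v,\qquad \ell_a(v)=L(v)+\tfrac k2(1-v).$$
For an arbitrary classifier, apply $\Phi\ge\ell_b$ to label $0$ and $\Phi\ge\ell_a$ to label $1$. This gives
$$I_f\ge L(\pi)+\tfrac k2\Pr(\widehat Y=S).$$
By strict convexity, equality holds only for the stated classifier. Every other feasible classifier is therefore less accurate. ∎

The last lemma holds for every $f$. We identify a binary classifier with its rates $q_s=Q_s(1)$.

**Lemma 4.** *Let $q\in(0,1)^{\mathcal S}$ and $m=\sum_s\pi_sq_s$. Choose $x_s\in\partial f(q_s/m)$ and $x'_s\in\partial f((1-q_s)/(1-m))$, and put*
$$e_s=x_s-x'_s-Z,\qquad Z=\sum_s\pi_s\big(f^*(x_s)-f^*(x'_s)\big).$$
*Suppose that $|e_s|<-e_0$ for all $s\ne0$. If the label rates satisfy $p_0<q_0$ and $p_s=q_s$ for $s\neq0$, then $q$ is the unique optimum at tolerance $I_f(q)$.*

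*Proof.* Apply $f(t)\ge xt-f^*(x)$ to each term of $I_f$, with $x=x_s$ on label $1$ and $x=x_s'$ on label $0$. All these inequalities are equalities at $q$. Hence
$$I_f(q+\Delta)\ge I_f(q)+\sum_s\pi_se_s\Delta_s.$$
If $q+\Delta$ is feasible, it follows that $\pi\Delta_0\ge-\sum_{s\ne0}\pi_s|e_s/e_0|\,|\Delta_s|$. Its risk exceeds that of $q$ by at least
$$\pi\Delta_0+\sum_{s\ne0}\pi_s|\Delta_s|\ \ge\ \sum_{s\ne0}\pi_s\big(1-|e_s/e_0|\big)|\Delta_s|.$$
The right side is positive unless $\Delta_s=0$ for all $s\neq0$. In that case $\Delta_0\ge0$, and the left side is positive unless $\Delta_0=0$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Normalize $f(t)=|t-1|^\alpha/\alpha$. Let $y\in\mathcal A$ and apply Lemma 2. Write $W=W_y$, $d_s=W(s)/\pi_s-1$ and $x_s=z_y(s)-c$, with $c$ as in (4). Since $-1<d_0<0$, we have $x_0=-|d_0|^{\alpha-1}$. Also $x_s=d_s^{\alpha-1}$ whenever $d_s>0$. Put
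$$D=\pi-w_y,\qquad E=\sum_{d_s>0}\pi_sd_s,\qquad \bar x=\frac1E\sum_{d_s>0}\pi_sd_sx_s,\qquad\theta=1-\frac DE.$$
Since $\sum_s\pi_sd_s=0$, we have $E\ge D>0$, so $\theta\in[0,1)$.

Define a distribution $W'$ by replacing $d_0$ with $0$ and every positive $d_s$ with $\theta d_s$. Then $W'(0)=\pi$ and
$$z_y\cdot(W'-W)=-D(\bar x-x_0).$$
Using $1-\theta^\alpha\ge1-\theta$, we also have
$$F(W)-F(W')=\frac{D|x_0|+(1-\theta^\alpha)E\bar x}{\alpha}\ge\frac{D(\bar x-x_0)}\alpha.$$
Lemma 2(2) says $z_y\cdot W=F(W)$. Lemma 2(3) therefore gives
$$R\ \ge\ z^+\cdot W'-F(W')\ \ge\ 2R\pi-\Big(1-\frac1\alpha\Big)D(\bar x-x_0). \tag{7}$$
For $\alpha=1$ this contradicts $\pi>\frac12$. So $\mathcal A$ is empty, and $V_1$ protects every majority.

Now let $\alpha>1$ and fix a group $s$. Some label $j$ has $Q_0(j)>0$ and $Q_s(j)\le Q_0(j)$. By (4) and the differentiability of $f$ on $(0,\infty)$, this label has $z_j(s)\le z_j(0)$. Lemma 2(1) then gives $x_s-x_0\le2R$.

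Thus $\bar x-x_0\le2R$, and (7) yields $D\ge\kappa$. We have shown that
$$0<w_y\le\pi-\kappa\quad\text{for every }y\in\mathcal A.$$
The inequality $\kappa\ge\pi$ is equivalent to $\pi\ge\alpha/2$, and in that case $\mathcal A$ is empty.

Otherwise, return to the normalization $f=|t-1|^\alpha$. Then $\Phi(v)=K|v-\pi|^\alpha$ with $K=\pi^{1-\alpha}+\bar\pi^{1-\alpha}$. Inequality (5) with $v=\pi-\kappa$ gives $M\le C\epsilon$.

**Lower bound.** Let $\kappa<\pi$. For $a<\pi$, direct calculation gives
$$T(a,\pi)=K(\alpha-1)(\pi-a)^{\alpha-1}\big(a-(\pi-\kappa)\big).$$
This changes sign at $\pi-\kappa\in(0,\frac12)$. Hence, as $b\downarrow\pi$, there are roots $a(b)\to\pi-\kappa$ of $T(\cdot,b)$.

Apply Lemma 3. We have $m\sim(b-\pi)/\kappa$ and $\Phi(b)=o(m)$. So the tolerance is asymptotic to $mK\kappa^\alpha$, and the majority error is asymptotic to $m(\pi-\kappa)/\pi$. Their ratio tends to $C$. Since $b$ ranges over a whole interval, $M/\epsilon\to C$. ∎

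### A.4 Proof of Theorem 2

Theorem 1 covers multiples of $\rho_{TV}$. For every other $f$, we construct a nonconstant $q$ that satisfies Lemma 4. Add a multiple of $t-1$ so that $f'_+(1)=c=-f'_-(1)$. We use $f^*(x)=tx-f(t)$ for $x\in\partial f(t)$.

**Case 1: $f(t)\ne c|t-1|$ for some $t\in(0,2)$.** Where $f$ is differentiable, put $k(t)=(t-1)f'(t)-f(t)$. By convexity, $k(t)\ge0$, with equality only if $f$ is affine between $t$ and $1$. So we can choose a small $v\in(0,1)$ such that $f$ is differentiable at $v$ and $2-v$, and $k(v)+k(2-v)>0$.

Take two groups with $q_0=mv$ and $q_1=m(1-\pi v)/\bar\pi$. As $m,\delta\to0$,
$$x_0=f'(v),\qquad x_1\to f'(2-v),\qquad x'_0,\ f^*(x'_0)\to c,\qquad x'_1,\ f^*(x'_1)\to-c.$$
Hence $e_0+e_1\to-k(v)-k(2-v)<0$.

Also $e_1-e_0=(x_1-x_0)+(x'_0-x'_1)>0$, because subgradients are monotone and $f$ is not affine near $1$. So $|e_1|<-e_0$ for small $m$ and $\delta$.

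**Case 2: $f(t)=c|t-1|$ on $(0,2)$.** Then $c>0$, and we scale so that $c=1$. Write $f=|t-1|+\psi$. The function $\psi$ is convex and nonnegative on $[1,\infty)$, and is not identically zero. Let $\tau\in[2,\infty)$ be its largest zero. Put
$$t=\tau+\tfrac14,\qquad\beta\in\partial\psi(t),\qquad\gamma=\frac1{2\tau-1}\le\frac13.$$
Convexity gives $\beta>0$ and $t\beta-\psi(t)\ge\tau\beta$.

Fix $0<\delta<\min\{\frac16,\gamma\beta/8\}$, and take three groups with masses $\pi$, $\pi_1=\gamma$ and $\pi_2=\bar\pi-\gamma$. Set $q_s=mv_s$, where
$$v_1=t,\qquad v_2=1+\eta,\qquad v_0=1-\frac{\gamma(t-1)+\pi_2\eta}{\pi}.$$
Then $\sum_s\pi_sv_s=1$. Since $\gamma(t-1)<\frac12$, a small $\eta>0$ gives $v_0\in(0,1)$ and $v_2\in(1,2)$. For small $m$, the ratio $(1-q_s)/(1-m)$ lies in $(1,2)$ for $s=0$, and in $(0,1)$ for $s=1,2$. We may therefore take
$$x=(-1,\,1+\beta,\,1),\qquad x'=(1,-1,-1),$$
which gives
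$$Z=-4\delta+\gamma\big(t\beta-\psi(t)\big),\qquad e=(-2-Z,\ 2+\beta-Z,\ 2-Z).$$
So $e_0<e_2<e_1$, and
$$e_0+e_1=\beta-2Z\le8\delta+\beta(1-2\gamma\tau)=8\delta-\gamma\beta<0.$$
Hence $|e_1|<-e_0$ and $|e_2|<-e_0$.

In both cases, Lemma 4 with $p_0=0$ gives the required instance. ∎

### A.5 Proof of Theorem 3

For $\alpha>1$, normalize $f=(t^\alpha-1)/\alpha$ and put $p=1/(\alpha-1)\ge1$. For $\alpha=1$, take $f=t\ln t-t+1$. The function $g=(f^*)'$ equals $x_+^p$ in the first case and $e^x$ in the second. By (4), the maximizer of $G(z)$ is $W(s)=\pi_sg(z(s)-c)$, where $c$ normalizes $W$. Moreover,
$$G(z)=c+\sum_s\pi_sf^*(z(s)-c). \tag{8}$$

Let $Q$ be optimal with $\mathcal A\ne\emptyset$. Choose $y\in\mathcal A$ with the largest $w_y$, write $w=w_y$, and apply Lemma 2. Let $W^+$ be the maximizer of $G(z^+)$, and put $w^+=W^+(0)$. Let $c_j$ and $c^+$ be the normalizing constants of $z_j$ and $z^+$.

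**Step 1: $w^+\ge w_j$ for every used label $j$.** Lemma 2(1) gives $z^+(0)-z^+(s)\ge z_j(0)-z_j(s)$ for all $s$. If $w_j>w^+$, then $z_j(0)-c_j>z^+(0)-c^+$, and the same inequality follows in every coordinate. So $W_j\ge W^+$ coordinatewise, strictly in coordinate $0$. This is impossible for two distributions. Averaging over $j$ also gives $w^+\ge\pi$.

**Step 2: $T(w,w^+)\le0$.** Put
$$x_s=z_y(s)-c_y,\qquad L_1=c^+-c_y,\qquad L_0=2R-L_1,\qquad N(t)=\sum_{s\ne0}\pi_sg(x_s-t).$$
Then
$$\pi g(x_0)=w,\qquad \pi g(x_0+L_0)=w^+,\qquad N(0)=1-w,\qquad N(L_1)=1-w^+.$$
Since $w^+>w$, both $L_0$ and $L_1$ are positive. Lemma 2 gives $G(z^+)-G(z_y)\le R=(L_0+L_1)/2$. By (8), this is the inequality
$$\int_0^{L_0}\Big(\pi g(x_0+t)-\frac12\Big)dt+\int_0^{L_1}\Big(\frac12-N(t)\Big)dt\le0. \tag{9}$$

Define the mean
$$\Lambda(u,v)=\int_0^1\big((1-t)u^{1/p}+tv^{1/p}\big)^p\,dt,$$
with the integrand replaced by $u^{1-t}v^t$ when $\alpha=1$. Put $\Lambda_0=\Lambda(w,w^+)$ and $\Lambda_1=\Lambda(1-w,1-w^+)$. Convexity gives $\Lambda(u,v)\le(u+v)/2$, so $\Lambda_0+\Lambda_1\le1$. The first integral in (9) equals $L_0(\Lambda_0-\frac12)$.

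For $\alpha>1$, the quantity $(N(t)/\bar\pi)^{1/p}$ is the $L^p$ norm of $(x_s-t)_+$ under the probability weights $\pi_s/\bar\pi$. By Minkowski's inequality, it is convex and $1$-Lipschitz in $t$. These two properties give, respectively,
$$\frac1{L_1}\int_0^{L_1}N(t)\,dt\le\Lambda_1,\qquad L_1\ge L_*:=f'\Big(\frac{1-w}{\bar\pi}\Big)-f'\Big(\frac{1-w^+}{\bar\pi}\Big)>0.$$
For $\alpha=1$ both hold with equality, because $N(t)=(1-w)e^{-t}$. So (9) implies
$$L_0(\Lambda_0-\tfrac12)+L_1(\tfrac12-\Lambda_1)\le0. \tag{10}$$

On the other hand, $\Phi'(v)=f'(v/\pi)-f'((1-v)/\bar\pi)$ and $L_0=f'(w^+/\pi)-f'(w/\pi)$. Split the integral defining $T$ according to the two terms of $\Phi'$, and use each term as the variable of integration. This gives
$$T(w,w^+)=L_0(\Lambda_0-\tfrac12)+L_*(\tfrac12-\Lambda_1).$$
If $\Lambda_1\le\frac12$, this is at most the left side of (10). If $\Lambda_1>\frac12$, then $\Lambda_0<\frac12$ and both terms are negative. Step 2 follows.

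**Step 3: reduction to $Y=S$.** Merge all minority groups into one, and replace $\widehat Y$ by $\mathbf 1\{\widehat Y\in\mathcal A\}$. The result is a binary classifier $(q_0,q_1)$ for two groups, with $q_0=Q_0(\mathcal A)$. By data processing, it has $I_f\le\epsilon$.

Let $a$ and $b$ be its majority posteriors on labels $1$ and $0$. By the choice of $y$ and Step 1, $0<a\le w\le\frac12$ and $\pi<b\le w^+$. Hence $T(a,b)\le T(w,w^+)\le0$, and $q_1>q_0$.

Now lower $q_1$ continuously toward $q_0$. Along this segment $I_f$ is convex and ends at zero, so it stays at most $\epsilon$. The posterior $a$ increases to $\pi$ and $b$ decreases to $\pi$. When $a=\frac12$ we have $T(a,b)>0$. So $T(a,b)=0$ at some point with $a<\frac12$.

By Lemma 3, that point is the optimum for $Y=S$ at a tolerance in $(0,\epsilon]$. Its majority error is $q_0\ge\mathrm{TV}(Q_0,P_0)$. This proves part 1. It also shows that $M$ is the supremum of the errors in Lemma 3 over pairs $(a,b)$ of tolerance at most $\epsilon$, and is zero if there is no such pair.

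**Step 4: the formulas.** Let $\alpha>1$. If a pair with $0<a<\frac12$, $b>\pi$ and $T(a,b)=0$ exists, then $T(0,\pi)<0$ by monotonicity. Conversely, if $T(0,\pi)<0$, then $T(0,b)<0<T(\frac12,b)$ for $b$ slightly above $\pi$, so such a pair exists. Direct calculation gives
$$\alpha\,T(0,\pi)=\bar\pi^{1-\alpha}(1-\alpha/2)-1,$$
and part 2 follows.

For MI and ERMI, (6) shows that the pairs are $a=\frac12-x$, $b=\frac12+x$ with $\delta<x<\frac12$. Such a pair has $m=(x-\delta)/(2x)$ and tolerance $\iota(x)$, which is increasing in $x$. Its majority error is
$$\frac{(\frac12-x)(x-\delta)}{2\pi x}=\frac1{2\pi}\Big(\pi-x-\frac\delta{2x}\Big).$$
This increases up to $x=\sqrt{\delta/2}$ and decreases afterwards, which proves part 3. ∎

### A.6 Proof of Corollary 1

Let $Q$ be the unique optimum given by Lemma 3, and replace $P_1$ by $Q_1$. The risk of $Q$ falls by exactly $\bar\pi\,\mathrm{TV}(P_1,Q_1)$. By the triangle inequality, no other classifier's risk falls by more. So $Q$ remains the unique optimum, now with zero minority error.

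For the second claim, consider the rates $(q_0,p_1)$ with $q_0$ slightly above $p_0$. Let $a<b$ be their majority posteriors on labels $1$ and $0$. By (3) and continuity,
$$\frac{ab}{(1-a)(1-b)}=\frac{\pi^2q_0(1-q_0)}{\bar\pi^2p_1(1-p_1)}<1.$$
So $a+b<1$. By (6), we can write $\ell_b(v)-\ell_a(v)=k(v-\omega)$ with $k>0$ and $a<\omega<\frac12$.

For differentiable $f$, the number $\pi_se_s$ in Lemma 4 equals $\partial I_f/\partial q_s$. Therefore
$$e_0=\ell_a(1)-\ell_b(1)=-k(1-\omega),\qquad e_1=\ell_a(0)-\ell_b(0)=k\omega.$$
Lemma 4 shows that $(q_0,p_1)$ is the unique optimum at its own tolerance. That tolerance is continuous in $q_0$ and equals $\rho(Y,S)$ at $q_0=p_0$. It is strictly decreasing on $[p_0,p_1]$, being convex, nonnegative and zero only at $p_1$. This proves the claim for MI and ERMI. For maximal correlation, use $\rho_m^2=V_2$. ∎

### A.7 Proof of Theorem 4

**Upper bounds.** By the triangle inequality and $\bar\pi\le\pi$,
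$$\sum_s\pi_s\mathrm{TV}(Q_s,P_0)\le\mathrm{TV}(Q_0,P_0)+\sum_{s\ne0}\pi_s\big[\mathrm{TV}(Q_s,\bar Q)+\mathrm{TV}(\bar Q,Q_0)\big]\le\mathrm{TV}(Q_0,P_0)+\rho_{TV}.$$
Pinsker's inequality gives $\rho_{TV}\le\sqrt{H_1/2}$. The Cauchy–Schwarz inequality and (2) give $\rho_{TV}\le\sqrt{V_2}/2\le\sqrt r\rho_m/2$. It remains to bound $\mathrm{TV}(Q_0,P_0)$.

For MI and ERMI, Steps 1 and 2 of Appendix A.5, together with (6), give $w_y\le1-w^+\le\bar\pi$ for every $y\in\mathcal A$. We have $\Phi(\bar\pi)\ge8\delta^2$ for MI and $\Phi(\bar\pi)=4\delta^2/(\pi\bar\pi)\ge16\delta^2$ for ERMI. Inequality (5) gives the second terms of the two bounds.

For maximal correlation, let $y\in\mathcal A$ and choose $y'$ with $Q_0(y')<P_0(y')$. Change each prediction $y$ to $y'$ with a small probability $\eta$, independently of $S$. By data processing, $\rho_m$ does not increase. The risk falls by at least $\eta\,\bar Q(y)(2w_y-1)$, so optimality forces $w_y\le\frac12$.

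Since $w_{\widehat Y}=\mathbb E[\mathbf 1\{S=0\}\mid\widehat Y]$, we have $\mathrm{Var}(w_{\widehat Y})\le\epsilon^2\pi\bar\pi\le\epsilon^2/4$. Chebyshev's inequality now gives
$$\mathrm{TV}(Q_0,P_0)\le Q_0(\mathcal A)\le\bar Q(\mathcal A)\le\frac{\epsilon^2}{4\delta^2}.$$

**Lower bounds for the second terms.** Let $0<\eta<1$ and $x=\sqrt{\delta^2+\eta\pi\bar\pi}$. Take $Y=S$ and the classifier with posteriors $\frac12\mp x$. By Lemma 3, it is optimal under ERMI at tolerance $\eta$, and under maximal correlation at tolerance $\sqrt\eta$. It is also optimal under MI at a tolerance at most $\eta$, because $H_1\le V_2$. Since $\pi\bar\pi\ge\frac3{16}$,
$$\sum_s\pi_s\mathrm{TV}(Q_s,P_0)=\bar Q(1)=\frac{x-\delta}{2x}\ge\frac{x^2-\delta^2}{4x^2}\ge\frac3{128}\min\Big\{1,\frac\eta{\delta^2}\Big\}.$$
Take $\eta=\epsilon$ for MI and ERMI, and $\eta=\epsilon^2$ for maximal correlation.

**Lower bounds for the first terms.** Let $n\ge2$ be a power of two, and let $U$ be an $n\times n$ Hadamard matrix whose row $0$ is all ones. Use $n$ labels and $n$ groups. Let $P_0$ be uniform, and for $s\ne0$ put
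$$\pi_s=\frac{\bar\pi}{n-1},\qquad P_s(y)=\frac{1+\theta U_{sy}}n,\qquad 0<\theta\le1.$$
For any function $\xi$, Parseval's identity and the law of total variance give
$$\mathrm{Var}\big(\mathbb E[\xi(Y)|S]\big)\le\sum_s\pi_s(\mathbb E_{P_s}\xi-\mathbb E_{P_0}\xi)^2=\frac{\bar\pi\theta^2}{n-1}\mathrm{Var}_{P_0}(\xi)\le\frac{\theta^2}{n-1}\mathrm{Var}\big(\xi(Y)\big).$$
Hence $\rho_m(Y,S)\le\theta/\sqrt{n-1}$. Whenever $Q=P$ is feasible, it is the unique optimum, and
$$\sum_s\pi_s\mathrm{TV}(Q_s,P_0)=\frac{\bar\pi\theta}2\ge\frac\theta8.$$

For MI and ERMI, take $n=2$ and $\theta=\sqrt\epsilon$. Then $H_1\le V_2=\rho_m^2\le\epsilon$, so $Q=P$ is feasible. For maximal correlation, let $n$ be the largest power of two with $n\le r+1$, so that $n-1\ge r/2$, and take $\theta=\min\{1,\epsilon\sqrt{n-1}\}$.

For each measure, the larger of the two lower bounds is within a universal constant factor of the truncated upper bound. ∎
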